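# One Obstacle Is Enough: Permuting a Robot Swarm in Linear Area with O(N log N) Global Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A global signal such as gravity drives all robots of a swarm in one direction until they are blocked. Becker, Demaine, Fekete and McLurkin showed that obstacles can turn such signals into arbitrary permutations of a matrix of $N$ robots, and they pointed to a tradeoff between obstacles and moves. For square matrices, the best previous worlds use either $O(N^2)$ moves in linear area, or the optimal $O(N\log N)$ moves with $O(N)$ obstacles in area $O(N^{3/2})$.

We show that a rectangular tray of area less than $8N$, containing a single unit obstacle, realizes every permutation in $O(N\log N)$ moves. This holds for every matrix with at least six rows and six columns. We also show that almost all permutations need $\Omega(N\log N)$ moves in every rectangular tray with at most $N/4$ obstacles, even a tray designed for that permutation. In the worst case, $N/4$ obstacles therefore save only a constant factor over one.

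## I. Introduction

Very small robots cannot be addressed individually, so they are steered by a field that acts on all of them at once. The ability to treat two robots differently must then come from the environment. Its designer pays for the area it occupies, the obstacles that must be fabricated, and the commands needed to operate it.

This paper considers the following question: *How many obstacles, and how much area, does it take to rearrange a matrix of $N$ labeled robots arbitrarily with $O(N\log N)$ global commands?* No single world can do this with asymptotically fewer commands, because there are $N!$ arrangements.

Becker et al. [1] describe a world with $O(N)$ obstacles that needs $O(N^2)$ commands. Later worlds reached the optimal number of commands, or the optimal area and number of obstacles, but not all three (Table I). For matrices with both sides at least six, we reach all three with a plain rectangle and one blocked cell.

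| World | Moves | Area | Obstacles, walls included |
|---|---|---|---|
| Becker et al. [1] | $O(N^2)$ | $O(N^2)$ | $O(N)$ |
| Becker et al. [2] | $O(N\log N)$ | $O(N^3)$ | $O(N^2)$ |
| Zhang et al. [3] | $O(N^2)$ | $O(N)$ | $O(\sqrt N)$ |
| Fekete et al. [4] | $O(N\log N)$ | $O(N^{3/2})$ | $O(N)$ |
| **Theorem 8** ($N\ge36$) | $O(N\log N)$ | $<8N$ | $<12\sqrt N$, one of them interior |
| Lower bounds | $\Omega(N\log N)$ | $N$ | $\sqrt N$ |

*Table I. Worlds that realize all permutations of a square matrix of $N$ robots. Rows two to four follow [4, Table 1].*

### A. Problem Definition

We use the model of [1], now called the full tilt model.

1. A *tray* is a rectangle of grid cells enclosed by walls. Some of its cells are fixed *obstacles*. Each robot occupies one free cell.
2. A *move* is one of $u,r,d,l$ (up, right, down, left). All robots slide in that direction until a wall, an obstacle or a stopped robot blocks them.
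3. Initially, $N=wh$ labeled robots fill a *matrix* with $w$ columns and $h$ rows, and there are no other robots. A sequence of moves *realizes* a permutation if it returns the robots to these cells, rearranged by that permutation.

By symmetry we assume $w\ge h$.

Section II reviews earlier work. Section III describes the tray and its basic maneuvers, and Section IV combines them into arbitrary permutations. Section V proves the lower bounds, and Section VI lists open problems.

## II. Related Work

*1) Worlds for permutations.* Any one prescribed matrix permutation can be realized in four moves with at most $4N+1$ obstacles [1, Theorem 1], [2, Theorem 2]. Worlds that realize all permutations go back to [5]. Zhang et al. [3] achieved linear area with a strategy like bubble sort. Caballero et al. [6] gave move-optimal worlds for the related task of universal reconfiguration.

The closest work is by Fekete et al. [4]. They give one world with area $O(N\min\{w,h\})$ and $O(N\log N)$ moves, and another with area $O(N)$ and $O(N^2)$ moves. The first is already optimal when $h$ is bounded, which covers the heights $h\le5$ excluded here. Their worlds have no holes, and the first needs only $O(N\log c)$ moves for robots of $c$ colors. We claim neither of these two properties.

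*2) Few obstacles.* Becker et al. [7] control the positions of many robots with one obstacle in a large free space, but they need commands that advance the robots by a single cell. Maximal moves in an empty rectangle are studied in [8]. In an empty rectangle a full matrix only moves rigidly.

*3) Routing networks.* We use two classical ideas and include their short proofs. One is the Beneš network [9], in a version for arbitrary sizes [10]. The other is three-phase routing on a grid [9], [11].

## III. A Workspace with One Obstacle

Let $w\ge h\ge6$ and $b=h-2$. The tray has $4w$ columns and $2b+1$ rows, numbered from 1 starting at the lower left. Its only obstacle is in column $w+1$ and row $b+1$. The matrix starts in the lower left corner.

```
+------------------------+   +------------------------+
|........................|   |........................|
|........................|   |........................|
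|........................|   |........................|
|oooooo..................|   |........................|
|oooooo#.................|   |......#.................|
|oooooo..................|   |YYYYYY..................|
|oooooo..................|   |oiiiii..................|
|oooooo..................|   |oiiiiiq.................|
|oooooo..................|   |XXXXXXpzzzzZZZZZZ.......|
+------------------------+   +------------------------+
```

*Fig. 1. The tray for $w=h=6$, with obstacle #. Left: the matrix. Right: the base pile on the floor. Inner cells are marked i, and X, Y, Z belong to the rings of Lemma 5.*

The plan is to peel two rows off the matrix, so that the rest can pass the obstacle on every side. The peeled robots form a tail, from which the obstacle picks off a few robots at a time. We first show how to permute a fixed set of $\Theta(w)$ positions in $O(w\log w)$ moves. We then feed the whole matrix through this set a constant number of times.

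### A. Piles

At any time we designate either the floor or the ceiling as the *ground*, and write $g$ for the move toward it. The *height* of a cell is its row counted from the ground, starting at 1. The obstacle has height $b+1$ for either ground. The row of height 1 is the *ground row*, and the row of height $b+i$ is *level* $i$.

A *pile* is a configuration with the following properties:

- The robots of each row form one run starting at the left wall.
- The robots of each column form one run starting at the ground.
- Columns $1,\dots,w$ hold between $b$ and $b+3$ robots each, and every other column holds at most three.

In columns $1,\dots,w$, the robots of height at most $b$ form the *core* and the others form the *cap*. The remaining robots form the *tail*. Cap and tail together have $2w$ robots, so no row has more than $3w$.

We describe a cap or tail by its row lengths in order of increasing height, in square brackets. The initial matrix is a pile with cap $[w,w]$ and empty tail.

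When the cap is empty, $(x,y)$ denotes the core cell in column $x$ that is $y$-th from the *bottom* of the core, whichever side is the ground. It is *inner* if $2\le x\le w$ and $2\le y\le b-1$.

A *base pile* has an empty cap and tail $[2w-1,1]$. Its $N$ positions are called *slots*:

- the core cells $(x,y)$;
- the cells $p$ and $q$ of heights 1 and 2 in column $w+1$;
- the ground cells $z_1,\dots,z_{2w-2}$ of columns $w+2,\dots,3w-1$.

When following a move sequence, we name each robot after the slot in which it starts.

### B. Three Maneuvers

**Flip: change the ground, then apply $\langle g,l,g\rangle$.** Suppose column $w+1$ holds $c\ge1$ robots.

The first move carries every other column rigidly to the new ground. The obstacle catches the $c$ robots on levels $2,\dots,c+1$, with the one that was farthest from the old ground on level 2. The move $l$ shifts the rest of the tail one column left, and sends the caught robots left until they meet the wall or the cap. The last move lets them fall.

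Thus a Flip removes the first column of the tail and attaches its robots to core columns, at the ends away from the new ground. It preserves the top-to-bottom order within the other columns, so it reverses their order by height. We need only the following cases, where $1\le j<w$.

| Cap before | $c$ | Cap after | Receiving columns |
|---|---|---|---|
| empty | 2 | $[1,1]$ | 1 |
| empty | 3 | $[1,1,1]$ | 1 |
| $[1]$ | 2 | $[1,1,1]$ | 1 |
| $[1,1]$ | 2 | $[2,1,1]$ | 1 and 2 |
| $[1,1,1]$ | 1 | $[2,1,1]$ | 2 |
| $[j,j]$ | 1 | $[j+1,j]$ | $j+1$ |
| $[j+1,j]$ | 1 | $[j+1,j+1]$ | $j+1$ |

**Sweep: apply $\langle r,g,l,g,l\rangle$.** During $r$ the obstacle holds level 1 within columns $1,\dots,w$. Every other row goes to the right wall and clears these columns, since its length is at most $3w$. The move $g$ brings the held robots to the ground and lowers the rest of the cap by one level.

During the first $l$, the obstacle stops the former level 2 in columns $w+2,w+3,\dots$, while all other rows return to the left wall. The final $\langle g,l\rangle$ settles the configuration. A Sweep therefore has exactly three effects:

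- Level 1 is inserted, in order, at the left end of the ground row. Each inserted robot counts as one *push* and shifts that row one column right.
- Level 2 is then *dropped* on columns $w+2,w+3,\dots$ and slides left.
- Level 3 becomes level 1.

**Half-Flip (from a base pile): change the ground, then apply $\langle g,r,g,l,g,l\rangle$.** The obstacle catches $q$ and $p$ on levels 2 and 3. They travel to the right wall and fall to levels 1 and 2. On the way back the obstacle stops $q$, which falls on the tail and returns to height 2 of column $w+1$. Robot $p$ reaches column 1.

The result has cap $[1]$, consisting of $p$, and its tail begins with a column holding $z_1$ and $q$. The core is unchanged.

### C. Folding and Flattening

**Lemma 1.** *Apply $k$ Flips to a base pile, where $1\le k\le2w-1$. The result has cap $[\lceil (k+1)/2\rceil,\lfloor (k+1)/2\rfloor]$ and tail $[2w-k-1]$. Column 1 receives $p$ and $q$. Among $z_1,\dots,z_{k-1}$, column $x\ge2$ receives $z_{2x-3}$ and $z_{2x-2}$, at opposite ends.*

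*Proof.* Use the first line of the table, and then its last two lines alternately. Consecutive Flips have opposite grounds. ∎

In particular, $2w-1$ Flips followed by $d$ turn a base pile into a matrix in the starting position.

Conversely, apply a Sweep to a pile with cap $[j,j]$ and tail $[2w-2j]$, where $2\le j\le w$. This empties the cap. The tail becomes $[2w-j,j]$ if $j<w$, and $[w+1,w-1]$ if $j=w$. The next lemma leads from there to a base pile.

**Lemma 2 (flattening).** *A pile with empty cap and tail $[2w-k,k]$, where $2\le k\le w-1$, can be turned into a base pile in $O(w)$ moves so that:*

*(a) robots in inner cells keep their cells;*

*(b) robots that start alone in their columns end, in the same order, as the last robots of the ground row;*

*(c) robots that start in the core end in the core or in one of the slots $p,q,z_1,z_2$.*

*Proof.* A *round* consists of Flip, Sweep, Sweep. It begins and ends with an empty cap. For $i\ge3$ it changes the tail as follows:
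$$[s,i]\to[s,i-1,1],\qquad [s,i,1]\to[s+1,i-1,1],\qquad [s,2,1]\to[s+1,2].$$
Indeed, the Flip puts the first column of the tail on column 1. The first Sweep makes one push and drops one robot on column $w+2$. The second Sweep pushes the third robot, if there is one. In the first two cases the dropped robot lands at height 3 and slides to column $w+1$. In the third it lands at height 2 and stays.

After fewer than $w$ rounds (none if $k=2$), the tail is $[2w-2,2]$. The *finale* consists of Flip, Flip, Sweep, Sweep. Its Flips give cap $[2,1,1]$ and tail $[2w-4]$. Its Sweeps make two pushes, one drop and one more push, which gives a base pile.

(a) A round changes the core only in its ground row. The finale also shifts column 1. It attaches one robot to column 2 and removes that same robot.

(b) These robots start to the right of column $w+k$. In a round or in the finale, each Flip moves them one column left, and equally many pushes move them back before the drop. So they are to the right of column $w+k$ at every drop and at the start of every round and of the finale. Tail columns with more than one robot never extend beyond column $w+k$. Since $k\ge2$, these robots are never removed or covered.

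(c) Mark the robots that start in the core. We claim that after every round except the last, each marked robot in the tail is in column $w+1$ or in the ground cell of column $w+2$.

Assume this holds before a round. Column $w+2$ then has exactly two robots. The Flip removes column $w+1$ and takes the ground robot of column $w+2$ to height 2 of column $w+1$, where pushes do not move it. No marked robot remains in the ground row of the tail. At most two pushes follow, and the dropped robot slides to column $w+1$. This proves the claim.

The last round differs only in that the dropped robot stays in column $w+2$. Hence the two Flips of the finale remove all marked robots from the tail. Its three pushes and one drop refill only $p,z_1,z_2$ and $q$. ∎

## IV. Matrix Permutations

### A. Fast Sets

A move sequence from one base pile to another permutes the slots. Call a permutation of the slots *cheap* if it is induced by $O(w\log w)$ moves that start and end with the base pile on the floor. Call a set $K$ of slots *fast* if every permutation of $K$, fixing all other slots, is cheap.

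Subsets of fast sets are fast. We enlarge fast sets only a bounded number of times, so all implied constants are absolute.

**Lemma 3.** *If $|B\setminus A|\le2|A\cap B|$, then every permutation of $A\cup B$ is a product of at most seven permutations, each of $A$ or of $B$.*

*Proof.* If $|B\setminus A|\le|A\cap B|$, three factors suffice. Permute $A$ so that its robots bound for $B\setminus A$ lie in $A\cap B$. Permute $B$ to fill $B\setminus A$ correctly, and finish by permuting $A$. In general, split $B\setminus A$ into two parts of size at most $|A\cap B|$ and add them one at a time. This uses $3+1+3$ factors. ∎

The *trace* of a permutation $f$ outside $K$ is the set of pairs $(s,f(s))$ in which neither slot belongs to $K$. The trace of $f^{-1}$ consists of the same pairs reversed.

**Lemma 4.** *Let $K$ be fast and let $f$ be cheap.*

*(a) Every permutation $f'$ with the same trace outside $K$ as $f$ is cheap.*

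*(b) Suppose that $f^{-1}$ is cheap, $|K|\ge3w$, and $f$ maps at most $2w$ slots from outside $K$ into $K$. Then $K\cup f^{-1}(K)$ is fast.*

*Proof.* (a) Both permutations fill the same set $D$ of slots outside $K$ with robots from $K$. Choose a permutation $\sigma$ of $K$ with $\sigma(f'^{-1}(s))=f^{-1}(s)$ for all $s\in D$. Then $\tau=f\circ\sigma\circ f'^{-1}$ fixes every slot outside $K$, so $f'=\tau^{-1}\circ f\circ\sigma$ is cheap.

(b) Conjugating by $f$ shows that $f^{-1}(K)$ is fast. This set has at most $2w$ slots outside $K$ and at least $w$ inside. Apply Lemma 3. ∎

### B. Three Rings

Let $K_0$ consist of the bottom and top rows of the core, the slots $p$ and $q$, and the last $w$ slots $z_{w-1},\dots,z_{2w-2}$. It has $3w+2$ slots.

**Lemma 5.** *The set $K_0$ is fast.*

*Proof.* Define three disjoint cyclic lists, or *rings*, of length $w+1$:
$$X=((1,1),\dots,(w,1),p),\qquad Y=((1,b),\dots,(w,b),q),$$
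$$Z=(z_{w-1},\dots,z_{2w-2},(w,b-1)).$$

**(Step 1) Rotating $X$ and $Y$.** Apply Flip, Sweep to a base pile. The robot in $q$ enters the new ground row at its left end. The last core robot of that row moves to $p$, and the robot in $p$ moves to $q$. Doing this twice, starting on the floor, advances both $X$ and $Y$ by one position and fixes every other slot.

Half-Flip, Sweep has the same effect as exchanging the robots in $p$ and $q$ and then applying Flip, Sweep. So in $O(1)$ moves we can advance $X$ and $Y$, with the option of first exchanging the contents of their last slots.

**(Step 2) Rotating $X$ and $Z$.** Apply $\langle r,u,l\rangle$ to the base pile on the floor. After $r$, the ground row occupies columns $w+2,\dots,4w$, so $u$ does not meet the obstacle. The result is the base pile on the ceiling, and $\langle r,d,l\rangle$ undoes the three moves exactly.

After $r$, the robots of $X$ are the leftmost $w+1$ robots and are alone in their columns. They end in the slots $(1,b),\dots,(w,b),p$. The last $w$ robots of the ground row lie at the bottom of the $w$ tall columns, and they end in $(1,1),\dots,(w,1)$. After $u$, robot $(w,b-1)$ is the last of the $w+1$ robots at height 2 from the ceiling, so it ends in $q$.

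The tray is symmetric under exchanging floor and ceiling, so we may now apply the mirror image of Step 1 and then $\langle r,d,l\rangle$. This advances $X$ and $Z$ in $O(1)$ moves, again with an optional exchange of their last slots.

**(Step 3) Parallel exchanges.** Index the rings modulo $w+1$, and let $I$ be any set of indices. Perform Step 1 a total of $w+1$ times, exchanging at the appropriate moments. This realizes $\prod_{i\in I}(X_i\ Y_i)$ in $O(w)$ moves.

Conjugating by a power of the rotation from Step 2 realizes $\prod_{i\in I}(X_{i+a}\ Y_i)$ for any offset $a$, still in $O(w)$ moves. The same holds with $Y$ and $Z$ interchanged.

Now let $U,V$ be any two rings, possibly equal. Every product of disjoint transpositions $(U_i\ V_{i+a})$ with a common offset takes $O(w)$ moves. In the cases not yet covered, use
$$(U_i\ V_{i+a})=(U_i\ W_i)(W_i\ V_{i+a})(U_i\ W_i)$$
for all $i$ at once, with $W=Y$ if $U=V=X$, and $W=X$ otherwise.

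Number the $M=3(w+1)$ slots of the rings $0,\dots,M-1$, one ring after another. A *layer of span $a$* is a product of disjoint transpositions of the form $(i\ \ i+a)$. Grouping them by the rings of their endpoints shows that every layer takes $O(w)$ moves.

**(Step 4) A Beneš network.** Every permutation of $0,\dots,M-1$ is a product of $O(\log M)$ layers, of spans $1,2,4,\dots,4,2,1$.

To see this, pair each position $2i$ with $2i+1$. Join two robots by an edge if their starting positions are paired, and by an edge if their targets are paired. The components are even cycles and, if $M$ is odd, one path of even length. This path runs from the robot starting at $M-1$ to the robot bound for $M-1$. Color the robots properly with the colors "even" and "odd", making the ends of the path even.

One layer of span 1 puts each robot on a position whose parity is its color. Recursively, and in parallel on the even and the odd positions, bring each robot to the pair containing its target. Here an unpaired position $M-1$ counts as a pair by itself. A last layer of span 1 completes the permutation.

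Hence $X\cup Y\cup Z$ is fast, and it contains $K_0$. ∎

Flip, Sweep changes the ground while permuting only $K_0$, and Lemma 5 lets us cancel that permutation. From now on, a sequence may therefore start and end on either ground. In particular, the *mirror image* of a cheap permutation, obtained by exchanging the names $(x,y)$ and $(x,b+1-y)$, is cheap.

### C. Enlarging the Fast Set

Let $K_1$ consist of $K_0$, column 1 of the core, and the slots $z_1,z_2$.

**Lemma 6.** *The set $K_1$ is fast.*

*Proof.* Starting on the floor, apply Half-Flip, Flip. From the bottom up, column 1 now reads
$$p,\ (1,1),\ \dots,\ (1,b),\ q,\ z_1.$$
Two Sweeps push $(1,b)$, return $q$ to its slot, and push $z_1$. The resulting permutation $C$ takes $O(1)$ moves and acts by
$$z_1\to(1,1)\to(1,2)\to\dots\to(1,b)\to(2,1),\qquad p\to(3,1),$$
$$(x,1)\to(x+2,1)\ \ (2\le x\le w-2),\qquad (w-1,1)\to p,\qquad (w,1)\to z_1.$$
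It fixes all other slots.

The cycle of $C$ through column 1 contains $z_1$ and has length $L\le b+w+1<2w$. Any other nontrivial cycle lies in $K_0$. Thus $C^L$ permutes only $K_0$, and every positive or negative power of $C$ is cheap.

Let $k=\lfloor w/2\rfloor$. The cycle contains the $k$ consecutive slots $(2,1),(4,1),\dots,(2k,1)$ of $K_0$. Since $5k\ge L$, the five fast sets $C^{ik}(K_0)$, $0\le i\le4$, cover it. Each has fewer than $w$ slots outside $K_0$. By Lemma 3, their union $K_1\setminus\{z_2\}$ is fast.

Next apply Half-Flip, Flip, Flip, Sweep, Sweep, starting on the floor. The additional Flip puts $z_2$ on level 1 of column 2, giving cap $[2,1,1]$. The Sweeps make three pushes and one drop, and restore a base pile. Robot $z_2$ ends in $(3,b)$, and every slot outside $K_1$ is fixed.

This permutation and its inverse have the same trace outside $K_1\setminus\{z_2\}$. By Lemma 4(a) the inverse is cheap, and Lemma 4(b) adds $z_2$ to the fast set. ∎

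The slots outside $K_1$ are the inner slots and $z_3,\dots,z_{w-2}$. To reach the latter, we fold half of the tail onto the core and take it off in a different way.

**Lemma 7.** *The set $K$ of all slots that are not inner is fast.*

*Proof.* Put $\alpha=\lceil w/2\rceil$ and $\beta=\lfloor w/2\rfloor$. Apply $w-1$ Flips to a base pile, choosing the initial ground so that they end on the floor. By Lemma 1, the cap is $[\alpha,\beta]$ and the tail is $[w]$.

Each of $z_1,\dots,z_{w-2}$ is now on level 1, on level 2, or among the first $\beta$ robots of the ground row. The original robots of columns $2,\dots,\beta$ have been raised by one. Those of the later core columns have not.

Apply $\langle r,u,l,u,l\rangle$, so that the ceiling becomes the ground. During $r$ the obstacle holds level 1, and the old ground row moves to columns $2w+1,\dots,4w$. After the first $u$, the new ground row consists of three parts, from left to right:

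1. the $\alpha$ robots of the old level 1;
2. the first $w$ robots of the old ground row;
3. the top robots of the $w$ tall columns, the last $\beta$ of which are the old level 2.

The last $\beta$ tall columns hold $b+1$ robots each. The obstacle stops their bottom robots during the first $l$, and these are dropped on the tail. We obtain an empty cap and tail $[2w-\beta,\beta]$. Flatten it by Lemma 2, and let $F$ be the overall permutation. It takes $O(w)$ moves.

Before flattening, each of $z_1,\dots,z_{w-2}$ is in part 3 or among the first $\alpha+\beta=w$ robots of the ground row. The robots of part 3 are alone in their columns, so they end in $K_0$ by Lemma 2(b). Robots in core cells that are not inner end in $K_1$ by Lemma 2(a) and (c). Hence $F$ maps $z_3,\dots,z_{w-2}$ into $K_1$.

Now consider the inner robots. During the two horizontal crossings, each row of height $2,\dots,b$ has exactly $w$ robots and moves rigidly. So the inner robots of columns $2,\dots,\beta$ move up one place, and those of columns $\alpha+1,\dots,w$ move down one place. Any others stay. A robot that thereby leaves the inner cells enters part 3 or the bottom row of the core, and again ends in $K_1$.

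The trace of $F$ outside $K_1$ thus consists exactly of these vertical shifts between inner slots. The mirror image of $F$ shifts each column the opposite way, so it has the same trace as $F^{-1}$. By Lemma 4(a), $F^{-1}$ is cheap.

Finally, $F$ maps at most $(w-4)+(w-1)$ slots from outside $K_1$ into $K_1$. By Lemma 4(b), $K_1\cup F^{-1}(K_1)$ is fast, and it contains $K$. ∎

### D. Arbitrary Permutations

**Theorem 8.** *Let $w\ge h\ge6$ and $N=wh$. Consider the tray with $4w$ columns, $2h-3$ rows and a single obstacle, in column $w+1$ and row $h-1$. Every permutation of the matrix with $w$ columns and $h$ rows in its lower left corner can be realized in $O(N\log N)$ moves.*

*Proof.* A Sweep and Lemma 2 turn the matrix into a base pile, and Lemma 1 turns a base pile back into the matrix. Both conversions take $O(w)$ moves and induce fixed bijections between cells and slots. It therefore suffices to write every permutation of the slots as a product of $O(h)$ cheap permutations.

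**(Step 1) Rotating columns.** For $2\le j\le w$, start on the floor, apply $2j-1$ Flips and a Sweep, and flatten. Call the resulting cheap permutation $V_j$.

The Flips end on the ceiling, having added one robot at each end of columns $2,\dots,j$. The Sweep removes the bottom two robots of these columns and shifts the top row. So $V_j$ moves the inner robots of columns $2,\dots,j$ down one place, sending the lowest into $K$. It fixes all other inner slots.

We have $|K|=4w+h-4$. Extend the $b-2$ inner slots of each column by three slots of $K$, using different slots for different columns. This gives an array $A$ with $w-1$ columns and $R=h-1$ rows, three of which lie in $K$.

Let $T_j$ rotate columns $2,\dots,j$ of $A$ cyclically down by one and fix all other slots. Outside $K$, the permutations $T_j$ and $T_j^{-1}$ have the same traces as $V_j$ and its mirror image, respectively. Both are cheap by Lemma 4(a).

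**(Step 2) Permuting within rows.** Apply $T_w$ a total of $R$ times. The contents of each row pass through a fixed row lying in $K$, where we permute them as we wish. Thus $O(h)$ cheap permutations perform arbitrary permutations within all rows of $A$.

**(Step 3) Permuting within diagonals.** Let $k=\lfloor(w-1)/R\rfloor\ge1$. A *window* consists of $kR$ consecutive columns of $A$. Divide it into $R$ groups of $k$ consecutive columns. Let $S$ be the product of the $T_j$ over the last columns $j$ of these groups. It rotates the groups by $R,R-1,\dots,1$ places, which are distinct modulo $R$.

Fix a row and an index $1\le a\le k$. In the $a$-th column of each group, take the slot that $S$ maps into that row. These $R$ slots form a *diagonal*. The $kR$ diagonals partition the window, and each meets every row exactly once.

Applying $S$, then Step 2, then $S^{-1}$ performs arbitrary permutations within all diagonals. This uses $O(h)$ cheap permutations.

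**(Step 4) Permuting a window.** Given a permutation of the window, form a bipartite multigraph with one edge for each robot, from its current row to its target row. The graph is $kR$-regular, so by König's theorem it splits into $kR$ perfect matchings.

Within rows, move the robots of the $i$-th matching onto the $i$-th diagonal. Within diagonals, move each robot to its target row. Within rows, move each robot to its target.

**(Step 5) Permuting all slots.** Let $e=w-1-kR<R$. The windows at offsets $0$, $\lfloor e/2\rfloor$ and $e$ cover $A$, and consecutive ones share at least half of their columns. Two applications of Lemma 3 give all permutations of $A$. Since
$$|K\setminus A|=w+h-1\le3(w-1)=|K\cap A|,$$
a third application gives all permutations of the slots.

The total is $O(h)$ cheap permutations, or $O(hw\log w)=O(N\log N)$ moves. ∎

## V. Lower Bounds

The tray of Theorem 8 has area less than $8N$, and area $N$ is necessary. If its walls are built from unit obstacles, it has $8w+4h-5$ obstacles in all. This count is also optimal up to a constant factor, among worlds of any shape. A nontrivial permutation requires a vertical move, and at the first such move at least $w$ columns contain robots that must be stopped.

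For one fixed world, the bound of $\Omega(N\log N)$ moves follows by counting move sequences; see [4, Observation 5]. We show that it persists when the tray may depend on the permutation and may have any size.

**Theorem 9.** *Fix a matrix of $N$ robots, and let $1\le m\le N$. For all but a $2^{-N}$ fraction of its permutations, every tray with at most $m$ obstacles needs at least*
$$(N-3m)\log_2N-O(N)$$
*moves to realize the permutation.*

*Proof.* We first bound the size of the tray. A *gap* is a maximal run of columns that contain neither an obstacle nor a cell of the initial matrix. There are at most $m+2$ gaps.

After a horizontal move, each robot belongs to a run of at most $N$ robots ending at an obstacle or a wall. Vertical moves do not change columns. A robot at rest in a gap is therefore in one of its first $N$ or last $N$ columns.

A gap wider than $2N$ thus has a column with no obstacle in which no robot ever rests. Deleting that column does not change the effect of any move sequence. The same argument applies to rows. So we may assume that both sides of the tray are at most
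$$N+m+2N(m+2)\le D:=8mN.$$

There are at most $D^4$ choices for the dimensions of the tray and the position of the matrix. The number of obstacle sets is at most
$$\sum_{i\le m}\binom{D^2}{i}\le\left(\frac{3D^2}{m}\right)^m\le(192N^3)^m.$$

Of two consecutive horizontal moves, or two consecutive vertical moves, the first is redundant. There are fewer than $2^{t+2}$ alternating sequences of length at most $t$. Hence all trays together realize at most
$$2^{\,t+3m\log_2N+O(N)}$$
permutations within $t$ moves. Comparing this with $2^{-N}N!=2^{N\log_2N-O(N)}$ proves the theorem. ∎

This determines the tradeoff raised in [1], outside a constant-factor range of obstacle counts.

**Corollary 10.** *Fix a matrix of $N$ robots with both sides at least six. Let $t(m)$ be the least number of moves within which every permutation can be realized in some tray with at most $m$ obstacles, where the tray may depend on the permutation. Then*
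$$t(0)=\infty,\qquad t(m)=\Theta(N\log N)\ \text{ for }1\le m\le N/4,\qquad t(m)\le4\ \text{ for }m\ge4N+1.$$

*Proof.* In an empty tray the matrix moves rigidly. The middle range follows from Theorems 8 and 9. The last range is the four-move construction of [1], [2], placed in a sufficiently large tray. ∎

## VI. Conclusions

For matrices of labeled robots with both sides at least six, one obstacle in a rectangle achieves optimal area, obstacle count and worst-case number of moves, each up to a constant factor. Even when the tray is designed for the permutation, the worst-case number of moves cannot fall by more than a constant factor until there are linearly many obstacles.

Several questions remain open. The constant in Theorem 8 is large, and we do not know whether a bounded number of obstacles permits $(1+\varepsilon)N\log_2N$ moves, or $O(N\log N)$ moves in area $(1+\varepsilon)N$. For displays with $c$ colors, it would be useful to obtain the $O(N\log c)$ moves of [4] in a tray of linear area. Finally, Corollary 10 places the drop from $\Theta(N\log N)$ moves to four between $N/4$ and $4N+1$ obstacles, but does not locate it exactly.

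## References

[1] A. Becker, E. D. Demaine, S. P. Fekete, and J. McLurkin, "Particle computation: Designing worlds to control robot swarms with only global signals," *ICRA*, 2014. arXiv:1402.3749.

[2] A. T. Becker, E. D. Demaine, S. P. Fekete, J. Lonsford, and R. Morris-Wright, "Particle computation: Complexity, algorithms, and logic," *Natural Computing*, vol. 18, 2019. arXiv:1712.01197.

[3] Y. Zhang, X. Chen, H. Qi, and D. Balkcom, "Rearranging agents in a small space using global controls," *IROS*, 2017.

[4] S. P. Fekete, J. Friemel, J.-M. Reinhardt, and C. Scheffer, "Reconfiguration of externally controlled particles in simple, constructible domains," arXiv:2611.37557, 2026.

[5] A. Becker, E. D. Demaine, S. P. Fekete, G. Habibi, and J. McLurkin, "Reconfiguring massive particle swarms with limited, global control," *ALGOSENSORS 2013*, LNCS 8243, pp. 51–66.

[6] D. Caballero, A. A. Cantu, T. Gomez, A. Luchsinger, R. Schweller, and T. Wylie, "Fast reconfiguration of robot swarms with uniform control signals," *Natural Computing*, vol. 20, 2021.

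[7] A. Becker, G. Habibi, J. Werfel, M. Rubenstein, and J. McLurkin, "Massive uniform manipulation: Controlling large populations of simple robots with a common input signal," *IROS*, 2013, pp. 520–527.

[8] H. A. Akitaya et al., "2048 without merging," *CCCG*, 2020.

[9] V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[10] C. Chang and R. Melhem, "Arbitrary size Benes networks," *Parallel Processing Letters*, vol. 7, 1997.

[11] F. Annexstein and M. Baumslag, "A unified approach to off-line permutation routing on parallel networks," *SPAA*, 1990.
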